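# On the Size of Equivalent Hypotheses Obtained by Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Boström and Idestam-Almquist proved that every non-recursive hypothesis available to Covering has an equivalent available to Divide-and-Conquer. We study how large this equivalent has to be. Suppose that the hypothesis has k clauses, and that under every distribution some Covering hypothesis with s clauses recognises the negative class with accuracy (1+γ)/2. It is shown that an equivalent hypothesis can be selected from an unfolding with exp(O(log(2k) log(2s)/γ)) clauses. The bound holds for a non-recursive overly general clause and any definite background program, and does not depend on the number of attributes, the number of clauses per predicate or the depth of derivations. The distributions range over derivation skeletons, which in attribute-value domains are just the examples. A three-parameter family of hypotheses shows that the exponent is optimal up to a constant factor. If both classes can be approximated with s clauses and γ is fixed, then exp(O(log³(2s))) clauses suffice, whatever the value of k. The results concern the existence of small hypotheses, not the cost of finding them.

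## 1 Introduction

An overly general clause can be specialised by resolution in two ways. Covering derives each clause of a hypothesis separately. Divide-and-Conquer unfolds the overly general clause into a set of alternatives and keeps some of them. Boström and Idestam-Almquist [4, Theorem 5] showed that, for non-recursive hypotheses, the second strategy can express everything that the first can. Their proof unfolds all literals to a common depth, which in an attribute-value domain may enumerate every possible example. We consider the quantitative form of their problem:

**Given:** a definite clause C₀ (overly general clause), a definite program B (background predicates) and a set R of k clauses derived from C₀ by resolution with B.

**Find:** a small set U, obtained from C₀ by unfolding, and a subset S ⊆ U such that M(S ∪ B) = M(R ∪ B).

Here M denotes the least Herbrand model. As in [4], the target predicate occurs neither in B nor in the body of C₀, but background predicates may be recursive. An overly general hypothesis with several clauses can be treated one clause at a time.

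In general S has to be exponentially larger than R, so a useful bound needs a second parameter. Ours is the number s of clauses that Covering needs to predict the *negative* class with accuracy (1+γ)/2 under the least favourable distribution of derivation skeletons (section 2.3). We prove that U can be chosen with

$$|U|\le \exp\big(16\ln(3k)\ln(6s)/\gamma\big),\tag{1}$$

and that 16 cannot be replaced by a constant below 1/80.

The completeness of specialisation by unfolding is studied in [14]. Trees that may inspect a position only after its ancestors also occur in pattern matching [16]. The results closest to ours concern functions of n Boolean attributes, where the two strategies produce DNF formulae and decision trees respectively. Ehrenfeucht and Haussler [8] assume *exact* DNF formulae of total size N for both classes, and obtain a tree of size exp(O(log²N log n)). Jukna, Razborov, Savický and Wegener [10] show that exp(Ω(log²N)) can be necessary. Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [6] assume a bounded-error randomised *tree* of size s, and obtain an exact tree of size exp(log⁴s · polylog n).

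Each of these assumptions implies ours, which asks neither for exactness nor for a tree. The difference is substantial: in section 3.3 we give hypotheses for which k and s are polynomial, while both earlier parameters are already as large as (1), up to a constant in the exponent.

Section two describes the two hypothesis spaces in terms of derivations, section three presents the results, and section four discusses what remains open. The formal statements and proofs are in the appendices. Logic programming terminology follows [13].

## 2 Covering and Divide-and-Conquer

In this section we represent a derived clause by the choices made in deriving it, and define what it means to approximate a class.

### 2.1 Covering

Every body position of C₀ is a *call*. For a call v, let L(v) be the set of clauses in B that define its predicate. For c ∈ L(v), every body position i of c gives a further call (v,c,i), whose parent is v.

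A *pattern* is a finite partial function σ on calls such that σ(v) ∈ L(v), and σ(v) = c whenever (v,c,i) ∈ dom σ. A call outside dom σ is *open* in σ if it is a body position of C₀, or has the form (v,c,i) with σ(v) = c. A *skeleton* is a pattern without open calls. Two patterns *clash* if they assign different clauses to some call. Otherwise they are *compatible*, and their union is a pattern. A pattern that is compatible with a skeleton is contained in it.

We assume that every pattern is contained in a skeleton. This only excludes clauses that call a predicate having no finite derivation even when unification is ignored. Such clauses can be deleted without changing any least Herbrand model.

Performing the resolution steps recorded in σ either fails or gives a clause C(σ). By the Switching Lemma [13], the order of the steps affects only the names of variables. Every derived clause has the form C(σ), so a Covering hypothesis can be given as a finite set of patterns. We identify R with such a set.

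A skeleton z *proves* a ground atom if C(z) is defined and has the atom as an instance. Since SLD-refutations correspond to skeletons, C(σ) covers an atom if and only if some skeleton containing σ proves it. The target predicate is non-recursive, and hence:

> (∗) If the skeletons containing a member of R are exactly those containing a member of R′, then the two hypotheses are equivalent w.r.t. B.

A skeleton is *positive* if it contains a member of R, and *negative* otherwise.

### 2.2 Divide-and-Conquer

An *unfolding tree* is grown from a root pattern by repeatedly choosing a leaf σ and a call v open in σ, and giving σ the children σ ∪ {v ↦ c} for c ∈ L(v). Unless stated otherwise, the root is the empty pattern, and each skeleton then contains exactly one leaf. The clauses defined by the leaves form an *unfolding set*. The hypotheses of Divide-and-Conquer are the subsets of unfolding sets.

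**Example** Consider the following overly general clause and background predicates:

```
trip(A,B):- stop(A), stop(B).
stop(depot).
stop(X):- shop(X).
shop(bakery).
shop(kiosk).
```

Let R consist of the two clauses:

```
trip(depot,B):- stop(B).
trip(A,bakery):- stop(A).
```

Their patterns make one and two assignments respectively, and are compatible. Unfolding upon `stop(A)` gives the first clause of R and one other clause. Unfolding the latter upon `stop(B)`, and then upon `shop(B)`, results in a tree with four leaves. Two of them form a hypothesis equivalent to R:

```
trip(depot,B):- stop(B).
trip(A,bakery):- shop(A).
```

The call `shop(B)` could be reached only by creating a side branch for `depot`. In deep programs such side branches are numerous, and a size bound must account for them. ■

### 2.3 Approximating a Class

Let s ≥ 1 be an integer and 0 < γ ≤ 1. A set Z of skeletons is *(s,γ)-approximable* if, for every finitely supported distribution of skeletons z, there is a set N of at most s patterns such that

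$$\Pr[\,z\text{ contains a member of }N\iff z\in Z\,]\ge(1+\gamma)/2 .$$

The set N may depend on the distribution, its members may overlap, and it may err in both directions.

We call C₀ and B *free* if every skeleton proves some atom and no atom is proved by two skeletons. The attribute-value encodings in [4] are free, with or without intermediate predicates. In the free case, approximability of the negative skeletons has a direct meaning: when the labels are reversed, every distribution of examples admits a Covering hypothesis with at most s clauses and accuracy (1+γ)/2. For other programs the condition is on skeletons, including those that prove nothing.

## 3 Theoretical Analysis

In this section we give two upper bounds on the size of an equivalent hypothesis, and examples showing that the first is optimal.

### 3.1 The Size of an Equivalent Hypothesis

If R has k clauses and the negative skeletons are (s,γ)-approximable, then some unfolding set satisfying (1) contains a hypothesis equivalent to R. Only calls that are resolved upon in the derivations of R need to be unfolded. This is proved in Appendix A. The assumption always holds with γ = 1 for some finite s, so the equivalence result of [4] is included.

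In the free case the bound has a converse. Let T be the least size of an unfolding set containing an equivalent hypothesis, and let s be least for the given γ. The discarded clauses describe the negative class exactly, and therefore

$$s\le T\le(6s)^{16\ln(3k)/\gamma}.$$

Thus Divide-and-Conquer needs a large unfolding only when, under some distribution, Covering cannot even approximate the opposite class compactly.

### 3.2 Approximations of Both Classes

The exact hypothesis R need not be small. If both the positive and the negative skeletons are (s,γ)-approximable, then an equivalent hypothesis is contained in an unfolding set with at most

$$\exp\big(192\,\gamma^{-3}\ln^3(6s/\gamma)\big)\tag{2}$$

clauses. This is proved in Appendix B. Unlike the bound in [6], it requires no approximating tree, but only separate approximations of the two classes by overlapping clauses.

### 3.3 Optimality

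Consider t blocks of n Boolean attributes, with n ≥ t ≥ 4, and let R state that some block contains two ones. For each j ≤ t, the negative class is (2ʲ, j/(4t))-approximable. Yet every equivalent Divide-and-Conquer hypothesis has at least n^{t/2} clauses. This matches the exponent in (1) up to a constant factor, simultaneously in k, s and γ. The details are in Appendix C.

The same family separates our assumption from the earlier ones. For j = t = log₂n we have k ≤ n³, s = n and γ = 1/4, and (1) gives the correct order n^{O(log n)}. An exact description of the negative class needs n^{Ω(log n)} clauses. Under a suitable distribution, a tree with any fixed accuracy above 1/2 needs n^{Ω(log n)} leaves. Hence the bounds of [8] and [6] start from a parameter that is already of the size of the answer.

## 4 Concluding Remarks

We have determined, up to a constant factor in the exponent, the worst-case size of an equivalent unfolding in terms of a non-recursive Covering hypothesis and the approximability of its negative skeletons.

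The proof chooses literals by means of a potential function. We do not claim that information gain makes equally good choices, or that good choices can be computed efficiently. For programs that are not free, we claim no bound in terms of accuracy on examples alone. Finally, we do not know whether the third power in (2) is necessary. For the depth of randomised trees, Nisan's cubic bound [15] has recently been improved by Kothari [11].

## Appendix A

This appendix proves (1). We first reduce the problem to a finite one, then show how to choose a single split, and finally count the leaves.

Let V be the union of the domains of the patterns in R. It is finite and closed under taking parents. A *point* is an element of X = ∏_{v∈V} L(v). Let X⁺ be the set of points that contain a member of R, and let X⁻ = X ∖ X⁺. A pattern is *over V* if its domain lies in V, and a tree is over V if all its patterns are. A pattern over V is *mixed* if it is contained both in a point of X⁺ and in a point of X⁻.

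It suffices to find a small unfolding tree over V with no mixed leaf. Indeed, for any skeleton z there is a point x that agrees with z on V ∩ dom z, and a pattern over V is contained in z if and only if it is contained in x. The leaves contained in points of X⁺ therefore form a hypothesis equivalent to R, by (∗).

A *witness system* of weight W for Z ⊆ X assigns to each x ∈ Z a random pattern D_x ⊆ x, in such a way that a single function w ≥ 0 satisfies

$$\Pr[D_x=\sigma]\le w(\sigma)\ \text{ for all }x\in Z\text{ and all }\sigma,\qquad\sum_\sigma w(\sigma)\le W .$$

The first lemma is a minimax argument in the manner of Yao [17]. The witnesses it provides resemble Aaronson's randomised certificates [1], with weight in place of length.

**Lemma 1** *If the negative skeletons are (s,γ)-approximable, then X⁻ has a witness system of weight s+1 such that Pr[D_x ⊄ y] ≥ γ for all x ∈ X⁻ and y ∈ X⁺. The same holds with the signs exchanged.*

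**Proof** For each predicate, fix a default clause that begins a derivation of least height, ignoring unification. Following a point x on V and the defaults elsewhere gives a skeleton with the same sign as x. This skeleton contains a pattern σ if and only if σ agrees with x on V and with the defaults outside V. On such skeletons, any set of at most s patterns can therefore be replaced by a set of at most s patterns over V.

There are finitely many such sets. By the minimax theorem there is a random one, N, such that each point of X⁻ contains a member of N with probability at least (1+γ)/2, and each point of X⁺ with probability at most (1−γ)/2.

Let D_x be the first member of N contained in x, in some fixed order, or the empty pattern if there is none. Put w(σ) = Pr[σ ∈ N ∪ {∅}], which has total at most s+1. With probability at least γ, the point x contains a member of N while y does not, and then D_x ⊄ y. ■

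We shall use the following consequence.

> (∗∗) If τ is a pattern over V and all points containing τ lie in X⁺, then for each x ∈ X⁻ the witness D_x clashes with τ with probability at least γ.

To see this, apply Lemma 1 to the point y obtained by overwriting x with τ.

The next lemma deals with the side branches noted in section 2.2. Either a useful call can be reached through side branches of small total cost, or the side branches make it possible to construct a distribution that rarely reaches such calls.

**Lemma 2** *Let ρ be a pattern over V, and let π be a finite non-negative measure on the patterns over V that are compatible with ρ. Let κ(σ) be the measure of the patterns that clash with σ. Then at least one of the following holds:*

*a) some unfolding tree over V, with root ρ and at least two leaves, satisfies* $\sum_{\text{leaves }\sigma}e^{-2\kappa(\sigma)}\le1$;

*b) some distribution μ on the points containing ρ satisfies* $\mu\{x:\sigma\subseteq x\}\le e^{-\kappa(\sigma)/4}$ *for every pattern σ over V.*

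**Proof** The *route* of a call is the smallest pattern in which it is open. Let V′ be the set of calls in V ∖ dom ρ whose routes are compatible with ρ. For v ∈ V′ and c ∈ L(v), put

$$m(v,c)=\pi\{\tau:\tau(v)=c\},\qquad m(v)=\sum_c m(v,c),$$

$$q(v,c)=m(v)-m(v,c),\qquad\delta(v,c)=\sum_{c'\ne c}e^{-q(v,c')}.$$

List the assignments of the route of v that lie outside dom ρ, from the top, as v₁ ↦ c₁, …, v_j ↦ c_j. Call v *near* if ∑ᵢ δ(vᵢ,cᵢ) ≤ 1, and *deficient* if $\sum_c e^{-q(v,c)}<1$.

*Case 1: some near call v is deficient.* Starting from ρ, unfold v₁, then unfold v₂ in the branch c₁, and so on, ending with v.

Consider a side leaf σ whose last assignment is vᵢ ↦ c′, where c′ ≠ cᵢ. Every pattern defined at v assigns cᵢ to vᵢ, so

$$\kappa(\sigma)\ge q(v_i,c')\ge m(v_i,c_i)\ge m(v).$$

Hence $e^{-2\kappa(\sigma)}\le e^{-m(v)}e^{-q(v_i,c')}$. Since v is near, the side leaves together contribute at most $e^{-m(v)}$.

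Deficiency implies |L(v)| ≥ 2. The numbers $e^{-q(v,c)}$ are at least $e^{-m(v)}$ and have sum below 1, so each is at most $1-e^{-m(v)}$. The children created by unfolding v therefore contribute at most

$$\sum_c e^{-2q(v,c)}\le1-e^{-m(v)}.$$

Thus a) holds.

*Case 2: no near call is deficient.* For near v, define

$$g(v,c)=q(v,c)+\min\{1,\delta(v,c)\}\,m(v,c)\ \le\ m(v).$$

We claim that $\sum_c e^{-g(v,c)/4}\ge1$. Let c\* maximise m(v,c), and write m = m(v) and δ = δ(v,c\*). For c ≠ c\* we have q(v,c) ≥ m/2, and so

$$e^{-g(v,c)/4}\ge e^{-m/4}\ge e^{m/4}e^{-q(v,c)}.$$

These terms have sum at least δ(1+m/4), which proves the claim if δ ≥ 1. Suppose that δ < 1. Since v is not deficient, $e^{-q(v,c^*)}\ge1-\delta$. The remaining term thus satisfies

$$e^{-g(v,c^*)/4}\ge(1-\delta)e^{-\delta m/4}\ge1-\delta(1+m/4),$$

and the claim follows.

Choose the coordinates of a point independently. On dom ρ follow ρ. At a near call v use a distribution that gives each c probability at most $e^{-g(v,c)/4}$, which exists by the claim. Elsewhere choose arbitrarily. This defines μ.

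A pattern that clashes with ρ has probability zero. For any other σ it is enough to show that

$$\sum_{\text{near }v\in\operatorname{dom}\sigma}g(v,\sigma(v))\ge\kappa(\sigma).\tag{3}$$

In the left-hand side, π(τ) is counted once for each near call at which τ and σ clash. It is counted min{1, δ(v,σ(v))} times for each near v with τ(v) = σ(v).

Suppose that π(τ) > 0 and that τ clashes with σ at v. Both patterns are compatible with ρ, so v ∈ V′. If v is near, then π(τ) is counted at least once. Otherwise, take the least i on the route of v with

$$\delta(v_1,c_1)+\dots+\delta(v_i,c_i)>1.$$

The calls v₁, …, vᵢ are near, and both patterns assign c₁, …, cᵢ to them. So π(τ) is counted at least $\sum_{h\le i}\min\{1,\delta(v_h,c_h)\}\ge1$ times. This proves (3), and hence b). ■

The third lemma develops the idea in [8] that a likely term of one class conflicts with many terms of the other. Its assumption is similar to that of expectational certificates [9], and its way of counting leaves is related to the game in [3]. The entropy step is Csiszár's projection inequality [7], whose short proof we include.

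**Lemma 3** *Let X⁺ and X⁻ have witness systems of weights W⁺, W⁻ ≥ 1. Suppose that, for all x ∈ X⁻ and y ∈ X⁺, independent witnesses D_x and D_y clash with probability at least γ. Then some unfolding tree over V has no mixed leaf and at most*

$$\exp\big(16(1+\ln W^+)(1+\ln W^-)/\gamma\big)$$

*leaves.*

**Proof** Let w⁺ and w⁻ be the two weight functions. For a mixed pattern ρ and a sign b, let Kᵇ(ρ) be the convex hull of the distributions of the witnesses D_x with ρ ⊆ x ∈ Xᵇ. Put

$$h^b(\nu)=\sum_\tau\nu(\tau)\ln\frac{w^b(\tau)}{\nu(\tau)},\qquad H^b(\rho)=\max_{\nu\in K^b(\rho)}h^b(\nu).$$

The distribution of each witness is bounded by wᵇ, so Hᵇ(ρ) ≥ 0. Jensen's inequality gives Hᵇ(ρ) ≤ ln Wᵇ.

Let νᵇ attain the maximum, and let νᵇ[σ] be the νᵇ-probability of clashing with σ. We first show that, for every mixed σ ⊇ ρ,

$$H^b(\sigma)\le H^b(\rho)-\nu^b[\sigma].\tag{4}$$

Omit the sign, and let ν′ attain H(σ). Since ν′ ∈ K(ρ), the derivative of h at ν in the direction ν′−ν is not positive. This forces supp ν′ ⊆ supp ν, as the derivative would otherwise be +∞, and it gives ∑ ν′ ln(w/ν) ≤ h(ν). No pattern in supp ν′ clashes with σ. By Jensen's inequality,

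$$h(\nu')\le h(\nu)+\sum_\tau\nu'(\tau)\ln\frac{\nu(\tau)}{\nu'(\tau)}\le h(\nu)+\ln(1-\nu[\sigma]),$$

which implies (4).

Now put λ⁺ = 4(1+ln W⁻)/γ and λ⁻ = 4(1+ln W⁺)/γ. Let Φ(ρ) = 1 if ρ is not mixed, and otherwise let

$$\Phi(\rho)=\exp\big(2\lambda^+(1+H^+(\rho))+2\lambda^-(1+H^-(\rho))\big).$$

We show, by induction on |V ∖ dom ρ|, that ρ is the root of a tree with at most Φ(ρ) leaves, none of them mixed. This suffices, since Φ(∅) is at most the stated bound.

If ρ is not mixed, no unfolding is needed. Otherwise apply Lemma 2 with π = λ⁺ν⁺ + λ⁻ν⁻, so that κ(σ) = λ⁺ν⁺[σ] + λ⁻ν⁻[σ].

Assume that b) holds, and consider the non-negative function

$$F(x)=\sum_{\sigma\subseteq x}w^-(\sigma)e^{\kappa(\sigma)/4}.$$

By b), its mean under μ is at most W⁻. Since ν⁺ is a mixture of distributions of positive witnesses, each x ∈ X⁻ satisfies E κ(D_x) ≥ λ⁺γ. For such x,

$$F(x)\ge\mathrm E\,e^{\kappa(D_x)/4}\ge e^{\lambda^+\gamma/4}=eW^-.$$

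Hence μ(X⁻) ≤ 1/e. By symmetry μ(X⁺) ≤ 1/e, which is impossible because X = X⁺ ∪ X⁻.

So a) holds. Every leaf σ of its tree properly extends ρ and satisfies

$$\Phi(\sigma)\le\Phi(\rho)e^{-2\kappa(\sigma)}.$$

For mixed σ this follows from (4). For other σ it follows from κ(σ) ≤ λ⁺+λ⁻ and Hᵇ(ρ) ≥ 0. Attach to each leaf the tree given by the induction hypothesis. By a), the result has at most ∑ Φ(σ) ≤ Φ(ρ) leaves. ■

The main theorem now follows. It can be seen as a counterpart, for the size of unfoldings, of the bound on decision tree depth by 1-certificate complexity times block sensitivity [2].

**Theorem 4** *Let C₀ and B be as in section 2, with a non-recursive target predicate. Let R consist of k ≥ 1 derived clauses, and let the negative skeletons be (s,γ)-approximable. Then there are an unfolding set U and a subset S ⊆ U such that M(S ∪ B) = M(R ∪ B) and*

$$|U|\le\exp\big(16\ln(3k)\ln(6s)/\gamma\big).$$

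**Proof** For y ∈ X⁺, let D_y be a fixed member of R contained in y. This is a witness system of weight k. For X⁻ use Lemma 1. By (∗∗), witnesses of opposite signs clash with probability at least γ. Apply Lemma 3, noting that ek ≤ 3k and e(s+1) ≤ 6s. ■

**Corollary 5** *Suppose in addition that C₀ and B are free. On any finite set of examples covered by C₀ and labelled according to R, some run of the Divide-and-Conquer algorithm of [4] returns a valid hypothesis with at most |U| clauses. If every clause of U covers an example, this hypothesis is equivalent to R.*

**Proof** Choose literals according to the tree of Theorem 4. The algorithm stops at a node as soon as its examples are not of both signs, and keeps the clause if it covers a positive example. Each example has one skeleton, so the algorithm stops at or above the leaves. If every leaf has an example, it stops only at nodes below which all leaves have the same sign. ■

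## Appendix B

This appendix proves (2). The argument uses a nearest point of the opposite class, as in Nisan's treatment of minimal sensitive blocks [15]. It also combines independent samples into a certificate, as is done for query complexity in [12].

**Theorem 6** *Let C₀ and B be as in Theorem 4, and let R be any finite set of derived clauses. If both the positive and the negative skeletons are (s,γ)-approximable, then some unfolding set with at most exp(192 γ⁻³ ln³(6s/γ)) clauses contains a hypothesis equivalent to R.*

**Proof** Take the witness systems of Lemma 1 for both classes, each of weight W = s+1, and put

$$r=\lceil2\gamma^{-2}\ln(4W/\gamma^2)\rceil .$$

For y ∈ X⁺, let G_y be the union of r independent copies of D_y. The patterns G_y form a witness system of weight Wʳ: give σ the sum of ∏ᵢ w⁺(σᵢ) over all r-tuples with union σ.

Fix y. Call a pattern *exposed* if it clashes with D_y with probability at least γ²/2. The expected w⁻-weight of the exposed patterns compatible with G_y is at most

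$$W(1-\gamma^2/2)^r\le\gamma^2/4 .$$

With probability at least 1/2, this weight is therefore less than γ²/2. We claim that in this event all points containing G_y lie in X⁺.

Otherwise, choose x ∈ X⁻ that contains G_y and differs from y at as few calls as possible. Let v be any call at which they differ. Resetting x(v) to y(v) gives a point that still contains G_y, and so lies in X⁺. By Lemma 1, v ∈ dom D_x with probability at least γ. Also by Lemma 1, a fresh copy of D_y is defined at some such v with probability at least γ. Independent copies of D_x and D_y thus clash with probability at least γ².

It follows that D_x is exposed with probability at least γ²/2. Every value of D_x is compatible with G_y, since both are contained in x. The exposed patterns compatible with G_y then have weight at least γ²/2, a contradiction.

By the claim and (∗∗), G_y clashes with each independent negative witness with probability at least γ/2. Lemma 3 gives a tree without mixed leaves, and the logarithm of its number of leaves is at most

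$$32\gamma^{-1}(1+r\ln W)(1+\ln W)\le32\gamma^{-1}r\ln^2(6s).$$

Finally, r ≤ 3γ⁻² ln(8s/γ²) ≤ 6γ⁻² ln(6s/γ). ■

## Appendix C

This appendix proves the claims of section 3.3. Let the head of C₀ have tn distinct variables as arguments, divided into t blocks of length n. Its body contains `b(X)` for each variable `X`, and B consists of `b(0)` and `b(1)`. This program is free. For each pair of positions in a common block, let R contain the clause that sets both to 1. Thus k = tn(n−1)/2. The single-block function, up to complementation, is used in [5] to separate exact from approximate polynomial sparsity.

**Theorem 7** *Let n ≥ t ≥ 4 and 1 ≤ j ≤ t, and put s = 2ʲ and γ = j/(4t). Then:*

*i) the negative skeletons are (s,γ)-approximable;*

*ii) every set of derived clauses covering exactly the negative examples has at least nᵗ members;*

*iii) every Divide-and-Conquer hypothesis equivalent to R has at least* $n^{t/2}\ge\exp\big(\ln(3k)\ln(6s)/(80\gamma)\big)$ *clauses;*

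*iv) there is a distribution under which, for every η > 0, an unfolding set containing a hypothesis of accuracy at least (1+η)/2 has at least* $n^{\eta t/4}$ *clauses.*

**Proof** i) Choose j blocks uniformly at random, and give each of their positions one of two colours, independently and uniformly. For every selection of one colour per chosen block, form the pattern that sets the positions of the selected colours to 0. This gives at most 2ʲ patterns.

A negative example has at most one 1 in each block, so it is always covered. A positive example has two ones in some block. It is not covered if that block is chosen and those positions receive different colours, which has probability p = j/(2t).

Use these patterns with probability 1/(2−p), and the empty set otherwise. Every example is then classified correctly with probability at least

$$\frac1{2-p}\ge\frac{1+p/2}2=\frac{1+\gamma}2 .$$

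By averaging, for each distribution some fixed outcome has at least this accuracy.

ii) There are nᵗ examples with exactly one 1 in each block. A pattern contained in two of them leaves unassigned two positions in a block where they differ. It therefore covers a positive example.

iii) Let S be an equivalent hypothesis. In its tree, replace each maximal subtree without a kept leaf by a single discarded leaf. By ii), at least nᵗ discarded leaves remain. Each is a child of an ancestor of a kept leaf. The tree is binary and has depth at most tn, so

$$|S|\ge n^t/(tn)\ge n^{t-2}\ge n^{t/2}.$$

Moreover, ln(3k) ≤ 4 ln n and ln(6s) ≤ 5j/2. Hence ln(3k) ln(6s)/γ ≤ 40t ln n.

iv) Choose x uniformly among the examples in ii), and obtain y by changing a uniformly chosen 0 of x to 1. Present x or y with equal probability. Accuracy (1+η)/2 requires that they reach different leaves with probability at least η. The expected number of positions inspected on x is therefore at least ηt(n−1).

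Let pᵢ be the probability that the 1 in block i of x is inspected. Until it is found, each inspection in that block finds it with conditional probability at least 1/n. The expected number of these inspections is thus at most npᵢ, and so is the expected number of later inspections in the block. It follows that

$$\sum_i p_i\ge\frac{\eta t(n-1)}{2n}\ge\frac{\eta t}4 .$$

A leaf that records u ones is reached by x with probability at most $n^{-u}$. The leaf reached by x therefore has entropy at least (ηt/4) ln n, and the tree has at least $n^{\eta t/4}$ leaves. ■

## References

[1] Aaronson S., "Quantum Certificate Complexity", *Journal of Computer and System Sciences* **74** (2008) 313–322

[2] Beals R., Buhrman H., Cleve R., Mosca M. and de Wolf R., "Quantum Lower Bounds by Polynomials", *Journal of the ACM* **48** (2001) 778–797

[3] Beyersdorff O., Galesi N. and Lauria M., "A Characterization of Tree-Like Resolution Size", *Information Processing Letters* **113** (2013) 666–671

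[4] Boström H. and Idestam-Almquist P., "Induction of Logic Programs by Example-Guided Unfolding", *Journal of Logic Programming* **40** (1999) 159–183

[5] Chattopadhyay A., Dahiya Y. and Lovett S., "Exact versus Approximate Representations of Boolean Functions in the De Morgan Basis", arXiv:2507.13963 (2025)

[6] Chattopadhyay A., Dahiya Y., Mande N. S., Radhakrishnan J. and Sanyal S., "Randomized versus Deterministic Decision Tree Size", *Proceedings of the 55th ACM Symposium on Theory of Computing* (2023); ECCC TR22-185

[7] Csiszár I., "I-Divergence Geometry of Probability Distributions and Minimization Problems", *Annals of Probability* **3** (1975) 146–158

[8] Ehrenfeucht A. and Haussler D., "Learning Decision Trees from Random Examples", *Information and Computation* **82** (1989) 231–246

[9] Jain R., Klauck H., Kundu S., Lee T., Santha M., Sanyal S. and Vihrovs J., "Quadratically Tight Relations for Randomized Query Complexity", *Theory of Computing Systems* **64** (2020) 101–119

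[10] Jukna S., Razborov A., Savický P. and Wegener I., "On P versus NP ∩ co-NP for Decision Trees and Read-Once Branching Programs", *Computational Complexity* **8** (1999) 357–370

[11] Kothari R., "Deterministic vs. Randomized Query Complexity", arXiv:2612.04325 (2026)

[12] Kulkarni R. and Tal A., "On Fractional Block Sensitivity", *Chicago Journal of Theoretical Computer Science* (2016)

[13] Lloyd J. W., *Foundations of Logic Programming*, 2nd edition, Springer-Verlag (1987)

[14] Nienhuys-Cheng S.-H. and de Wolf R., "A Complete Method for Program Specialization Based on Unfolding", *Proceedings of the 12th European Conference on Artificial Intelligence* (1996)

[15] Nisan N., "CREW PRAMs and Decision Trees", *SIAM Journal on Computing* **20** (1991) 999–1007

[16] Sekar R. C., Ramesh R. and Ramakrishnan I. V., "Adaptive Pattern Matching", *SIAM Journal on Computing* **24** (1995) 1207–1234

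[17] Yao A. C., "Probabilistic Computations: Toward a Unified Measure of Complexity", *Proceedings of the 18th IEEE Symposium on Foundations of Computer Science* (1977) 222–227
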